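# Hyperbolic Scheduling of Conditional Samplers for Factored Task and Motion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for factored transition systems obtain values by feeding the outputs of conditional samplers to other samplers. This paper asks how much is lost when the order of these calls is not tuned to the problem. We consider finite acyclic libraries of independently seeded samplers, count the time spent in samplers, and compare against the best fixed (nonadaptive) schedule of calls for each problem. Let $a$ be the largest number of random draws on which one call depends. We give a parameter-free algorithm that ranks calls by the product of the indices of these draws. If some fixed schedule, repeated until it succeeds, finds a plan built from at most $k$ draws in expected time $N$, the algorithm finds a plan in expected time $O(k^{3a}N\log^{a-1}(2kN))$. The constraints may be arbitrary measurable sets, and the samplers may fail and have unknown running times. On every library of unit-time, never-failing samplers with distinct outputs and atomless random draws, we show that no problem-independent order improves the factor $\log^{a-1}N$, while the standard first-in-first-out order can require $\Omega(N^a)$ calls. We also show that polynomial dependence on $k$ is necessary for such orders, and that the guarantee cannot be extended to adaptive benchmarks.

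## 1 Introduction

Robot manipulation requires many interdependent continuous choices, such as placements, grasps, configurations and trajectories. Garrett et al. (2018) organize these choices using *conditional samplers*, which produce new values from values already drawn. A planner of this kind must repeatedly decide whether to draw a fresh input, try an old input again, or combine old inputs in a new way. Any fair rule preserves probabilistic completeness, but different rules can have very different costs. Garrett et al. suggest learning how often to call each sampler. We ask how much any such tuning could gain over one rule that is used for all problems.

The benchmark is the best *fixed schedule*, a set of calls chosen with full knowledge of the problem but before any values are drawn. Schedules include independent restarts, Cartesian products, sparse roadmap graphs and irregular trees of retries. Throughout, the library of samplers is finite and acyclic, calls use independent random seeds, and the cost is the time spent in samplers. The answer depends on the *ancestry number* $a$, the largest number of random draws behind a single call. It is 2 for straight-line motion planning, and it does not grow with the length of a plan.

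Our main technical result is a comparison theorem. Give the $i$th draw from a sampler on fixed inputs the index $i$, and give a call the *weight* obtained by multiplying the indices of the draws behind it. If any schedule of $N$ calls contains, with probability at least $1/2$, a plan built from at most $k$ draws, then so does the set of calls of weight $O(k^{3a}N)$. No smoothness or clearance is assumed.

This leads to an algorithm that replaces the first-in-first-out queue of the incremental algorithm of Garrett et al. by priority queues keyed on weight. For fixed $k$, its expected sampling time is $O(N\log^{a-1}N)$ when the benchmark is $N$. On every nondegenerate library, in the sense of Section 7, this is the optimal rate among problem-independent orders, whereas the incremental algorithm can need $\Omega(N^a)$ calls. Two further lower bounds concern the dependence on $k$ and the restriction to fixed schedules.

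## 2 Related Work

Hauser and Latombe (2010) and Garrett et al. (2017) prove exponential convergence for particular multi-modal and pick-and-place planners under geometric assumptions. Vega-Brown and Roy (2016) establish asymptotic optimality of the cost of the returned plan. Shaw et al. (2024) bound the number of samples needed by a roadmap inside a task and motion planner. These results analyze a given sampling rule and do not compare it with all alternatives on the same problem.

The incremental algorithm of Garrett et al. (2018) calls each available sampler instance once per iteration. PDDLStream (Garrett et al., 2020) expresses the same order through *levels*, which add indices along chains of calls. Both papers also give optimistic algorithms that use candidate plans and past failures to select calls. Those algorithms are adaptive and lie outside our benchmark.

Luby et al. (1993) show that a universal restart sequence for a Las Vegas algorithm loses a logarithmic factor against the best tuned sequence, and that this loss is necessary. Amato et al. (2025) apply restarts to motion planning. Their wide search runs the $i$th copy of an algorithm at speed $1/i$, which is a two-index version of our weight. Index sets defined by a bounded product are called hyperbolic crosses in approximation theory (Dũng et al., 2018). In the restart problem, the optimal strategy is described by one cutoff. Here calls share inputs, and the main difficulty is that the benchmark can have an arbitrary pattern of sharing.

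The closest comparison theorem that we know is due to Pemantle and Peres (1994). With independent, identically distributed vertex labels, a spherically symmetric tree is at least as likely to contain a path with a prescribed property as any tree whose generations are no larger. Their inequality is exact. Ours loses a factor, but allows several parents per vertex and properties of many paths jointly. It is also analogous to the box theorem of Bollobás and Thomason (1995), which replaces a body by a box of equal volume whose projections are no larger.

Our proof borrows three ideas. The first is the sandwich theorem of Frank (1982), which places an additive function between a supermodular function and a larger submodular one. The second is the Bayesian aggregation of specialists of Freund et al. (1997). The third is the second-moment proof of covering lemmas (El Gamal and van der Meulen, 1981; Noorzad et al., 2015), whose hypothesis resembles the spread condition of Frankston et al. (2021). We use specialists to obtain a sandwich separately for each outcome, so that the sizes in the covering argument may depend on the outcome. The needed statements are proved below.

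## 3 Sampling Schedules

A factored transition system describes its legal transitions by constraints on subsets of the state and control variables. A planner collects *constraint elements*, which are tuples of values certified by samplers or tests. A sound and complete procedure DISCRETE-SEARCH decides whether the collected elements support a plan (Garrett et al., 2018). We model the cost of producing the values and do not charge for this search.

### 3.1 Calls

**Definition 1.** A *library* $\Psi$ consists of finitely many typed constants and finitely many samplers, each *random* or *deterministic*. Given inputs of prescribed types and a seed in $[0,1]$, a sampler runs for a positive integer number of steps and returns a value of a prescribed type or **None**. Its time and result are measurable functions of its inputs and seed. Deterministic samplers ignore the seed.

Values lie in Euclidean spaces. We assume that $\Psi$ is *acyclic*: the types can be ordered so that each sampler's output type follows its input types. The *signature* of $\Psi$ lists its constants and samplers, their types, and which samplers are random. Unspecified positive constants $c$ and $C$, and those implicit in asymptotic notation, depend only on the signature. An expensive test can be charged for by including it as a deterministic sampler that may return **None**.

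**Definition 2.** A *sampler instance* is an expression $\psi(s_1,\dots,s_r)$ whose inputs are constants or calls of the appropriate types. A *call* $\psi(s_1,\dots,s_r;i)$ is an instance together with an *index* $i\in\{1,2,\dots\}$. Calls to deterministic samplers have $i=1$.

Each random call $s$ has a seed $\xi_s$, and these seeds are independent and uniform. A call is *skipped*, at no cost, if one of its inputs returns **None** or is skipped. We write $\operatorname{time}(s)$ for the number of steps taken by $s$ itself. The *subcalls* of $s$ are $s$ and, recursively, the subcalls of its inputs.

**Definition 3.** The *ancestry* $E(s)$ is the set of random subcalls of $s$. The *weight* of $s$ and the *ancestry number* of $\Psi$ are
$$
w(s)=\prod_{r\in E(s)}\operatorname{index}(r),\qquad a=\max_s|E(s)|.
$$

A subcall reached along several input paths is counted once. We assume $a\ge1$.

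### 3.2 Schedules

**Definition 4.** A *schedule* is a finite set of calls that is closed under taking subcalls. Two schedules are *isomorphic* if some bijection between them preserves samplers and input lists, with constants held fixed and indices ignored. The *shape* $\sigma(s)$ of a call is the isomorphism class of its set of subcalls.

By acyclicity, the number $J$ of shapes is finite. Calls of shape $\sigma$ have a common expected time $c_\sigma$, which accounts for the possibility of being skipped.

We use two elementary facts. First, a call of a given shape is determined by at most $a$ indices. Summing $W/(i_1\cdots i_{a-1})$ over $i_1,\dots,i_{a-1}\le W$ gives
$$
\#\{s:\sigma(s)=\sigma,\ w(s)\le W\}\le W(1+\ln W)^{a-1}\qquad(W\ge1). \tag{1}
$$
Second, for $1\le t\le j$, replacing the index $i$ of every random call by $j(i-1)+t$ turns a schedule into an isomorphic one. These $j$ *interleaved copies* share no random call, and their weights are at most $j^a$ times the original weights.

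**Definition 5.** For a given problem and given seeds, a schedule is a *witness* if all its calls return values and the resulting constraint elements support a plan. It is a *$k$-witness* if it also has at most $k$ random calls.

Being a witness is a measurable property of the seeds that is preserved by isomorphisms. Our upper bound uses nothing else about the problem. We assume that $k\ge1$ and that the constants alone do not support a plan.

**Definition 6.** Let $p_k(H)$ be the probability that a schedule $H$ contains a $k$-witness, and let $\operatorname{cost}(H)=\sum_{s\in H}c_{\sigma(s)}$. The *benchmark* of the problem is
$$
\mathrm{OPT}_k=\inf_{H:\,p_k(H)>0}\frac{\operatorname{cost}(H)}{p_k(H)}.
$$

The ratio is the expected time to execute independent copies of $H$ until one contains a $k$-witness. It is at least 1. When calls take one step and never fail, the benchmark also covers infinite fixed orders. Indeed, an order that reaches a $k$-witness after $N$ calls in expectation does so within $2N$ calls with probability at least $1/2$, so $\mathrm{OPT}_k\le4N$.

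## 4 Example Libraries

The following libraries come from Garrett et al. (2018). We implement their samplers with independent seeds and fixed timeouts.

### 4.1 Motion Planning

One random sampler draws configurations, and one deterministic sampler joins two configurations by a straight line. Thus $a=2$. A schedule is a roadmap graph chosen before its vertices are placed. The edge between distinct configurations $i$ and $j$ has weight $ij$. The calls of weight at most $W$ form a roadmap with about $W$ vertices and $O(W\log W)$ edges. It contains both a clique on about $\sqrt W$ vertices and a star on about $W$ vertices.

### 4.2 Pick-and-Place Planning

A trajectory joins two inverse kinematics solutions, each of which depends on a placement and a grasp. If placements, grasps and inverse kinematics are all random, then $a=6$. In the tabletop formulation, one random sampler produces a whole manipulation from a placement and a grasp, so $a=3$. With a finite list of grasps, these numbers become 4 and 2.

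Even a single transfer shows why the order matters. Suppose that a fraction $1/n_1$ of the grasps is usable and that calls take one step. Given a usable grasp, each attempt to sample the pick succeeds with probability $1/n_2$, and likewise for the place. Drawing $n_1$ grasps and making $n_2$ attempts of each kind per grasp gives $\mathrm{OPT}_3=O(n_1n_2)$. If $n_1=1$, drawing a new grasp after every pair of attempts costs $\Theta(n_2^2)$. If $n_2=1$, the incremental algorithm costs $\Theta(n_1^2)$, because it keeps retrying every unusable grasp.

## 5 Comparing Schedules

We will select a witness from a successful schedule and try to reproduce its seeds using calls of small weight. Roughly, we allow $n_v$ attempts for its $v$th random call. For each set $S$ of these calls, $\prod_{v\in S}n_v$ should exceed the joint density of their selected seeds, so that enough attempts are made. When $S$ is an ancestry, the same product should be small enough to keep the weight low. The next two lemmas show that these requirements can be met together.

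### 5.1 Probabilistic Tools

Write $[k]=\{1,\dots,k\}$. Unless stated otherwise, $S$ ranges over the nonempty subsets of $[k]$. For a positive vector $n$, write $n(S)=\prod_{v\in S}n_v$. Let $\mathcal Z$ be $[0,1]$ with Lebesgue measure or a finite set with counting measure. A *density family* on $\mathcal Z$ assigns to each $S$ a probability density $h_S$ on $\mathcal Z^S$ that is bounded above and away from zero. The densities need not be marginals of one another.

The first lemma is the specialists argument of Freund et al. (1997).

**Lemma 1.** *Let $h$ be a density family. To every sequence $\rho$ of distinct elements of $[k]$ one can assign a positive probability density $Q^h_\rho$ in the variables $z_\rho$, with $Q^h_\emptyset=1$, such that the following holds. For every ordering $(v_1,\dots,v_k)$ and every $z\in\mathcal Z^k$, the ratios $q^h_{v_j}=Q^h_{(v_1,\dots,v_j)}(z)/Q^h_{(v_1,\dots,v_{j-1})}(z)$ satisfy*
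$$
\sum_S\frac{h_S(z_S)}{(2k)^{|S|}\,q^h(S)}\le1. \tag{2}
$$

*Proof.* Start with masses $\beta_S=(2k)^{-|S|}$, whose sum is at most $e^{1/2}-1<1$. Reveal the coordinates in the given order. When $z_v$ is revealed, each $S\ni v$ supplies the conditional density $d_S$ of $z_v$ under $h_S$, given the coordinates of $S$ revealed earlier. Put
$$
q^h_v=\frac{\sum_{S\ni v}\beta_Sd_S}{\sum_{S\ni v}\beta_S},
$$
and then multiply $\beta_S$ by $d_S/q^h_v$ for each $S\ni v$. This update preserves the total mass. The final masses are the terms of (2), which proves the inequality. Each $q^h_v$ is a probability density in $z_v$ that depends only on the earlier coordinates and their order. We can therefore define $Q^h_\rho$ as the product of these densities along $\rho$. ∎

For the second lemma, let $V$ be a finite set with independent uniform seeds $(\xi_x)_{x\in V}$. On an event $\Omega$ determined by the seeds, select a $k$-element subset of $V$ as a measurable function of the seeds. Using independent randomness, list it in uniformly random order as $X_1,\dots,X_k$, and put $Y_v=\xi_{X_v}$.

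**Lemma 2.** *Let $f$ and $g$ be density families on $[0,1]$ and $V$, respectively. There are an event $G\subseteq\Omega$ with $\Pr(G)\ge\Pr(\Omega)-1/8$ and a positive random vector $n$ such that, on $G$,*
$$
\sum_S\frac{f_S(Y_S)}{n(S)}\le1
\qquad\text{and}\qquad
\sum_S\frac{g_S(X_S)\,n(S)}{(40k^2)^{|S|}}\le1. \tag{3}
$$

*Proof.* Let $\rho$ have length $j\ge1$, and write $(k)_j=k(k-1)\cdots(k-j+1)$. Given the seeds, $X_\rho$ equals any particular tuple with probability at most $1/(k)_j$. Summing over tuples $x$ of distinct elements of $V$ gives
$$
\mathbb E\big[\mathbf 1_\Omega\, Q^f_\rho(Y_\rho)\,Q^g_\rho(X_\rho)\big]
\le\frac1{(k)_j}\sum_xQ^g_\rho(x)\,\mathbb E\,Q^f_\rho(\xi_x)
\le\frac1{(k)_j}.
$$
There are $(k)_j$ sequences of length $j$. By Markov's inequality and a union bound, we can remove from $\Omega$ an event of probability at most $\sum_{j\ge1}9^{-j}=1/8$ and obtain an event $G$ on which
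$$
Q^f_\rho(Y_\rho)\,Q^g_\rho(X_\rho)\le9^{|\rho|}\quad\text{for every }\rho. \tag{4}
$$

Fix an outcome in $G$. Let $A$ and $B$ be the sets of positive vectors satisfying the first and second inequalities of (3), respectively. In the coordinates $\ln n_v$, both sets are nonempty, closed and convex. If they were disjoint, there would be a vector $\lambda\ne0$ such that
$$
\sum_v\lambda_v\ln(n_v/n'_v)\ge0\quad\text{for all }n\in A,\ n'\in B. \tag{5}
$$
Increasing a coordinate preserves membership in $A$, so $\lambda\ge0$.

Order the coordinates so that $\lambda_{v_1}\ge\dots\ge\lambda_{v_k}$, and set $\lambda_{v_{k+1}}=0$. Apply Lemma 1 in this order to $f$ at $Y$ and to $g$ at $X$. It shows that $n_v=2kq^f_v$ defines a point of $A$ and that $n'_v=20k/q^g_v$ defines a point of $B$. By (4), the product of the first $j$ ratios $n_v/n'_v$ is at most $(9/10)^j$. Summation by parts gives
$$
\sum_v\lambda_v\ln\frac{n_v}{n'_v}\le\sum_{j=1}^k(\lambda_{v_j}-\lambda_{v_{j+1}})\,j\ln\frac9{10}<0,
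$$
which contradicts (5). Hence $A\cap B$ is nonempty. Its point of least norm in logarithmic coordinates is a measurable choice of $n$. ∎

### 5.2 The Comparison Theorem

The theorem gives each shape its own weight bound. This will let us handle samplers with very different costs.

**Theorem 1.** *Let $H$ be a schedule with $N_\sigma$ calls of shape $\sigma$ and with $p_k(H)\ge1/2$. Put*
$$
K=(J+1)\,a!\,(320k^3)^a,
$$
*and let $U$ be the schedule of all calls whose subcalls $s$ all satisfy $w(s)\le KN_{\sigma(s)}$. Then $p_k(U)\ge1/2$.*

*Proof.* Let $V$ consist of the random calls of $H$ and $k$ dummy elements with their own seeds. Let $\Omega$ be the event that $H$ contains a $k$-witness. On $\Omega$, select the first such witness in a fixed enumeration, pad its random calls with dummies to obtain $k$ elements, and define $X$ and $Y$ as in Lemma 2.

The *pattern* $\tau$ is the isomorphism class of the selected witness, with each random call labeled by its position in $X$. There are finitely many possible patterns. Say that $y\in[0,1]^k$ *satisfies* a pattern if giving seed $y_v$ to the call labeled $v$, for each label $v$, produces a witness. On $\Omega$, the vector $Y$ satisfies $\tau$.

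For a pattern $\tau$ and a vector $i$ of $k$ positive integers, let $\tau[i]$ be the schedule obtained by giving the call labeled $v$ the index $k(i_v-1)+v$. These indices are distinct. Distinct random calls therefore remain distinct, and by induction so do distinct deterministic calls. Thus $\tau[i]$ has pattern $\tau$.

*Choosing the indices.* Given $\Omega$, the vector $Y_S$ has a density $f^*_S\le2|V|^{|S|}$. Put $f_S=(1+f^*_S)/2$. Let $g_S$ be the equal mixture of the uniform law on $V^S$ and one further law for each shape $\sigma$ occurring in $H$ whose ancestry has size $|S|$. This further law chooses a call of shape $\sigma$ uniformly from $H$ and lists its ancestry in uniformly random order. If $X_S$ lists the ancestry of a call of shape $\sigma$ in $H$, then
$$
g_S(X_S)\ge\frac1{(J+1)\,a!\,N_\sigma}. \tag{6}
$$

Take $G$ and $n$ from Lemma 2, and write $\gamma=\Pr(G)\ge3/8$. On $G$, the first inequality of (3) gives $n_v\ge f_{\{v\}}(Y_v)\ge1/2$. Hence $L_v=\lceil6n_v\rceil\le8n_v$. Given everything so far, choose $I_1,\dots,I_k$ independently, with $I_v$ uniform on $[L_v]$.

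Consider a call of $\tau[I]$ that has shape $\sigma$ and whose ancestry has label set $S$. By (3) and (6), its weight is at most
$$
(8k)^{|S|}n(S)\le\frac{(320k^3)^{|S|}}{g_S(X_S)}\le KN_\sigma .
$$
A call with empty ancestry has weight 1 and obeys the same bound. Consequently $\tau[I]\subseteq U$ on $G$.

*Finding a witness with these indices.* Let $r(\tau,i,y)$ be the density of the law of $(\tau,I,Y)$ restricted to $G$, with respect to counting measure in $(\tau,i)$ and Lebesgue measure in $y$. Its total mass is $\gamma$. We may take $r$ to vanish unless $y$ satisfies $\tau$ and $\tau[i]\subseteq U$.

Now give all calls fresh seeds. Let $\eta(\tau,i)\in[0,1]^k$ list the seeds of $\tau[i]$ by label. At a dummy position $v$, use an independent auxiliary seed indexed by $(v,i_v)$. Define
$$
Z=\sum_{\tau,i}r\big(\tau,i,\eta(\tau,i)\big).
$$
Each $\eta(\tau,i)$ is uniform, so $\mathbb EZ=\gamma$. If $Z>0$, then $U$ contains a $k$-witness.

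The index of a call determines its label modulo $k$. Two vectors $\eta(\tau,i)$ and $\eta(\tau',i')$ can therefore share a seed only in the same position $v$, and only if $i_v=i'_v$. Pairs with no shared seed contribute at most $\gamma^2$ to $\mathbb EZ^2$. A pair that shares exactly the positions in $S$ contributes
$$
\int r(\tau,i,y_S)\,r(\tau',i',y_S)\,dy_S,
$$
where the omitted coordinates have been integrated out. Sum this expression over all pairs with $i_S=i'_S$. Writing $r_S(i_S,y_S)$ for the corresponding marginal of $r$, we obtain
$$
\mathbb EZ^2\le\gamma^2+\sum_S\sum_{i_S}\int r_S(i_S,y_S)^2\,dy_S. \tag{7}
$$

Let $b_S$ be the density of the measure $D\mapsto\mathbb E[\mathbf 1_G\mathbf 1_D(Y_S)/L(S)]$. Because $I_S$ takes each value with conditional probability at most $1/L(S)$, we have $r_S(i_S,\cdot)\le b_S$ almost everywhere. Also $\sum_{i_S}r_S(i_S,\cdot)\le f^*_S\le2f_S$. The double sum in (7) is therefore at most
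$$
\sum_S\int2f_Sb_S=2\,\mathbb E\Big[\mathbf 1_G\sum_S\frac{f_S(Y_S)}{L(S)}\Big]\le\frac\gamma3,
$$
by (3) and $L(S)\ge6n(S)$. The Cauchy–Schwarz inequality now gives
$$
\Pr(Z>0)\ge\frac{\gamma^2}{\gamma^2+\gamma/3}\ge\frac12. \qquad ∎
$$

## 6 Hyperbolic Algorithm

A planner does not know the numbers $N_\sigma$ or the costs $c_\sigma$. It can do without them by dividing its time evenly among shapes and working in order of weight within each shape. A call is *ready* if it is unfinished and all its inputs have values. Calls may be paused and resumed, and ties are broken by a fixed rule.

```
HYPERBOLIC(P; Ψ, DISCRETE-SEARCH):
1  elements = constraint elements on the constants of P
2  while True:
3      plan = DISCRETE-SEARCH(P, elements)
4      if plan ≠ None: return plan
5      for each shape σ that has a ready call:
6          s = a ready call of shape σ with least weight
7          run s for one more step
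8          if s returns a value: add its constraint elements
```

We call one pass through the while loop a *round*. The calls of one sampler instance have the same shape and increasing weights. Line 6 therefore needs only one priority queue per shape and one entry per instance.

**Theorem 2.** *For every finite acyclic library, every problem and every $k$ with $\mathrm{OPT}_k<\infty$, the expected number of sampler steps taken by* HYPERBOLIC *is at most*
$$
C\,k^{3a}\,\mathrm{OPT}_k\,\ln^{a-1}(2k\,\mathrm{OPT}_k),
$$
*where $C$ depends only on the signature.*

*Proof.* Write $\Lambda=\mathrm{OPT}_k$. Choose a schedule whose success probability $p$ and cost satisfy $\operatorname{cost}/p\le2\Lambda$. The union of $\lceil2/p\rceil$ interleaved copies has cost at most $6\Lambda$ and contains a $k$-witness with probability at least $1-e^{-2}$.

This union may be very large, because skipped calls are free. Put $m=\lceil24\Lambda\rceil$. Keep the $m$ calls of least index from each instance, and delete the others together with all calls that depend on them. If a deleted call would have been executed, then all calls of some instance with more than $m$ calls would have been executed. The total time would then exceed $m$, which has probability at most $1/4$.

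The remaining schedule $H$ thus has $p_k(H)\ge1-e^{-2}-1/4>1/2$. Choosing the subcalls of a call in dependency order leaves at most $m$ options for each random subcall and one for each deterministic subcall. The numbers $N_\sigma$ of calls in $H$ therefore satisfy
$$
N_\sigma\le m^a,\qquad\sum_\sigma c_\sigma N_\sigma\le6\Lambda. \tag{8}
$$

For $j\ge1$, let $R_j=\{s:w(s)\le j^aKN_{\sigma(s)}\}$, and let $U_j$ be the largest schedule contained in $R_j$. By Theorem 1, $p_k(U_1)\ge1/2$. The schedule $U_j$ contains $j$ interleaved copies of $U_1$.

Suppose that, at the start of a round, some call of $U_j$ is unfinished and is not going to be skipped. A minimal such call is ready. During the round, the algorithm runs a call of the same shape and no greater weight, and that call belongs to $R_j$. All of $U_j$ is therefore finished or skipped within $\sum_{s\in R_j}\operatorname{time}(s)$ rounds.

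Let $F_j$ be the event that $U_j$ contains no witness, and let $F_0$ be the sure event. Since $\Pr(F_j)\le2^{-j}$ and a round takes at most $J$ steps, the total number of steps is almost surely at most
$$
J\sum_{j\ge1}\mathbf 1_{F_{j-1}}\sum_{s\in R_j}\operatorname{time}(s).
$$
The variable $\operatorname{time}(s)$ depends on at most $a$ seeds. At least $j-1-a$ of the copies in $U_{j-1}$ avoid these seeds, and all of them must fail on $F_{j-1}$. Hence
$$
\mathbb E\big[\mathbf 1_{F_{j-1}}\operatorname{time}(s)\big]\le2^{a+1-j}c_{\sigma(s)}.
$$
Shapes with $N_\sigma=0$ do not occur in $R_j$. By (1) and (8), the expected number of steps is at most
$$
6JK\Lambda\sum_{j\ge1}2^{a+1-j}j^a\big(1+\ln(j^aKm^a)\big)^{a-1},
$$
which is at most $Ck^{3a}\Lambda\ln^{a-1}(2k\Lambda)$. ∎

The algorithm is not told $k$, so the bound holds for all $k$ simultaneously. Searching only after rounds $1,2,4,\dots$ at most doubles the number of rounds and makes the number of searches logarithmic in it.

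A restricted version holds for cyclic libraries, which may have infinitely many shapes. Enumerate the shapes and serve the $j$th at the steps congruent to $2^{j-1}$ modulo $2^j$. Every shape in a given finite set $\Sigma$ is then served at bounded intervals. The same proofs apply to the benchmark restricted to schedules with shapes in $\Sigma$. In this case $a$ is the largest ancestry size in $\Sigma$, and $C$ also depends on $\Sigma$ and the enumeration.

## 7 Lower Bounds

**Definition 7.** A library is *nondegenerate* if every call takes one step and returns a value, distinct calls almost surely return values different from one another and from the constants, and each random sampler has an atomless output law for every input.

Every acyclic signature has such an implementation, in which a sampler returns its name, its inputs and, if it is random, its seed.

**Definition 8.** A *blind order* is a sequence of calls, possibly random but independent of the seeds, in which every call follows its inputs. It is executed until the calls made contain a witness.

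On a nondegenerate library, both HYPERBOLIC and the incremental algorithm make their calls in a blind order.

### 7.1 The Logarithmic Factor

**Theorem 3.** *Let $\Psi$ be any nondegenerate library, let $k=2^{a+1}$, and let $N=2^\ell$ with $\ell\ge1$. There is a finite family of problems with a common plan skeleton, each satisfying $N\le\mathrm{OPT}_k\le CN$, such that:*

1. *every blind order makes at least $cN\log^{a-1}N$ calls in expectation on some problem in the family;*
2. *the incremental algorithm makes at least $cN^a$ calls in expectation on some problem in the family.*

*Proof.* Give each random call a *mark* by mapping its output injectively and measurably into $\mathbb R$ and applying the conditional distribution function given its inputs. The conditional laws are atomless, so the marks are independent and uniform on $[0,1]$.

*The problems.* Fix a call whose ancestry $D$ has size $a$, and let $\sigma$ be its shape. For $u,v\in D$, write $u\preceq v$ if $u$ is a subcall of $v$. For any call $e$ of shape $\sigma$, let $e_v$ be its random subcall in position $v$.

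Let $\mathcal N$ be the set of vectors $(n_v)_{v\in D}$ with entries in $\{1,2,4,\dots\}$ and product $N$. Its size is $\binom{\ell+a-1}{a-1}$. A call $e$ of shape $\sigma$ is *$n$-good* if the mark of $e_v$ is at most $1/n_v$ for every $v$. This has probability $1/N$. A *cube* is a family $(e^z)_{z\in\{0,1\}^D}$ of calls of shape $\sigma$ such that
$$
e^z_v=e^{z'}_{v'}\iff v=v'\text{ and }z_u=z'_u\text{ for all }u\preceq v.
$$
A cube has fewer than $2^{a+1}$ random subcalls.

Problem $P_n$ asks for a cube of $n$-good calls. It is a factored problem with one transition and one control variable per subcall of the cube. Each sampler certifies its own constraint between its inputs and output, and these constraints enforce the dependency structure. Pairwise inequality tests enforce distinctness, and threshold tests enforce the bounds on the marks.

A schedule with $M$ calls succeeds with probability at most $M/N$, so $\mathrm{OPT}_k\ge N$. For the upper bound, assign two blocks of $n_v$ indices to each $v$, with all blocks disjoint. Take all calls of shape $\sigma$ whose index in each position $v$ lies in one of the blocks of $v$, together with their subcalls. This schedule has $O(N)$ calls.

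Build a cube in this schedule in dependency order. For each $v$ and each value of $(z_u)_{u\preceq v}$, search block $z_v$, on the inputs already chosen, for a mark at most $1/n_v$. There are fewer than $k$ searches. Each examines new calls and succeeds with probability at least $1/2$. Thus $\mathrm{OPT}_k\le CN$.

*The main inequality.* Fix a schedule with at most $M$ calls, and let $\pi_n$ be its probability of solving $P_n$. We claim that
$$
\sum_{n\in\mathcal N}\pi_n\le\frac{\kappa M}{N},\qquad\text{where }\kappa=\sum_{d\in\mathbb Z^a}2^{-\|d\|_\infty/2}<\infty. \tag{9}
$$

Whenever $P_n$ is solved, select one call from the union $\Gamma$ of all its $n$-good cubes, using a distribution on $\Gamma$ that depends only on $\Gamma$. Let $\mu_n(e)$ be the overall probability of selecting $e$, so that $\sum_e\mu_n(e)=\pi_n$. By compactness, we can choose the selection rule to minimize $\sum_e\mu_n(e)^2$. Almost surely, the selected call then has the least value of $\mu_n$ in $\Gamma$. Otherwise, moving a little probability to a call of smaller value would reduce the sum of squares.

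Fix $v$, and put $N_v=\prod_{u\succeq v}n_u$. Partition the schedule's calls of shape $\sigma$ into *fibers* according to $(e_u)_{u\not\succeq v}$. A member of a fiber $F$ can be selected only if these common subcalls pass their thresholds. Hence
$$
\mu_n(F)\le N_v/N. \tag{10}
$$

If $e$ is selected, flip coordinate $v$ in a good cube containing it. This gives a good call $e'$ in the same fiber $F$ with $\mu_n(e')\ge\mu_n(e)$. The subcalls $e'_u$ for $u\succeq v$ lie outside $E(e)$. For any fixed such $e'$, both calls are good with probability $1/(NN_v)$. When $\mu_n(e)>0$, there are at most $\mu_n(F)/\mu_n(e)$ candidates for $e'$. A union bound gives
$$
\mu_n(e)^2\le\frac{\mu_n(F)}{NN_v}. \tag{11}
$$

Now take $n,n'\in\mathcal N$, and define $N'_v$ from $n'$. Apply (11) to $n'$ and (10) to $n$:
$$
\sum_{e\in F}\mu_n(e)\mu_{n'}(e)
\le\mu_n(F)\sqrt{\frac{\mu_{n'}(F)}{NN'_v}}
\le\frac1N\sqrt{\frac{N_v}{N'_v}}\sqrt{\mu_n(F)\mu_{n'}(F)}.
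$$
Sum over fibers and use $\sqrt{xy}\le(x+y)/2$. We may choose $v$ freely and exchange $n$ with $n'$. With $b(n)=(\log_2N_v)_{v\in D}$, this yields
$$
\langle\mu_n,\mu_{n'}\rangle\le\frac{\pi_n+\pi_{n'}}{2N}\,2^{-\|b(n)-b(n')\|_\infty/2}.
$$
The map $b$ is injective, since the $n_v$ can be recovered starting from the maximal elements of $D$. Summing over all pairs gives $\|\sum_n\mu_n\|_2^2\le(\kappa/N)\sum_n\pi_n$. The vector $\sum_n\mu_n$ has at most $M$ nonzero entries, so $(\sum_n\pi_n)^2\le M\|\sum_n\mu_n\|_2^2$. This proves (9).

*Blind orders.* Apply (9) to the first $M=\lfloor N|\mathcal N|/(2\kappa)\rfloor$ calls and average over the order. Some problem remains unsolved with probability at least $1/2$. Its expected number of calls is at least $N|\mathcal N|/(4\kappa)$, which proves the first assertion.

*The incremental algorithm.* Choose a minimal $v\in D$ and set $n_v=N$. All calls in position $v$ belong to one instance, which is called at most once per iteration. With probability at least $1/2$, none passes its threshold in the first $N/2$ iterations.

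A call of index $i$ is made within $i$ iterations after its inputs become available. If calls of shape $\sigma$ have $d$ subcalls, then the first $N/2$ iterations make every such call whose indices are at most $N/(2d)$. Assigning distinct indices to the $a$ random positions gives $\Omega(N^a)$ of these calls. Decreasing $c$ covers the finitely many small values of $N$. ∎

### 7.2 Plan Size

The next result uses a standard counting argument from the theory of universal graphs (Babai et al., 1982).

**Theorem 4.** *For every $a\ge2$ there is a nondegenerate library with ancestry number $a$ and the following property. For every $k\ge2$ there is a finite family of problems with $\mathrm{OPT}_k\le k+\lceil k\log_2k\rceil$ such that every blind order makes at least $k^a/8$ calls in expectation on one of them.*

*Proof.* One sampler draws a uniform real number, and a deterministic sampler returns the tuple of its $a$ real inputs. Put $m=\lceil k\log_2k\rceil$. For each sequence $F$ of $m$ elements of $[k]^a$, consider the problem that asks for $k$ distinct draws, labeled by $[k]$, together with the $m$ tuples specified by $F$. A schedule with at most $k+m$ calls solves it almost surely.

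A schedule with $M$ calls solves at most $M^mk^k\le(2M)^m$ of these problems. This is because a solved problem is determined by a sequence of $m$ calls and the labels of the at most $k$ draws that they use. There are $k^{am}$ sequences $F$. For $M=\lfloor k^a/4\rfloor$, at most half are solved, and averaging over the order proves the claim. ∎

Thus $k^{3a}$ in Theorem 2 cannot be replaced by $k^b$ with $b<a-1$, even by changing to a different blind order.

### 7.3 Adaptive Benchmarks

A fixed schedule reacts to a failure only by skipping the calls that depend on it. If the benchmark may react more freely, a polynomial loss becomes unavoidable.

**Theorem 5.** *There is a library with $a=2$ and unit-time calls that has, for every $m\ge2$, problems $P_1,\dots,P_m$ with the following properties. Each $P_j$ is solved in at most $19m^3$ expected calls by a strategy that knows $j$ and chooses calls using only which earlier calls failed. Any planner that learns about $j$ only by testing sampled values makes at least $m^4/4$ expected calls on some $P_j$.*

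*Proof.* The sampler $\psi_1$ returns a uniform $\theta\in[0,1]$. The sampler $\psi_2(\theta)$ returns a token with probability $\theta$ and otherwise fails. The sampler $\psi_3(\theta)$ returns the single value $(\theta,u)$, where $u$ is uniform on $[0,1]$. Problem $P_j$ asks for an output of $\psi_3$ that passes one test, namely that $(j-1)/m\le\theta<j/m$ and $u\le m^{-3}$.

The strategy repeats the following attempt. It draws $\theta$ and calls $\psi_2(\theta)$ exactly $m^2$ times. If the fraction of successes is within $2/m$ of $j/m$, it calls $\psi_3(\theta)$ exactly $m^3$ times. Averaged over $\theta$, the number of successes is uniform on $\{0,\dots,m^2\}$. The last stage is therefore reached with probability at most $(4m+1)/(m^2+1)\le5/m$, and an attempt makes at most $7m^2$ calls in expectation.

The value $\theta$ lies in the required interval with probability $1/m$. In that case, Chebyshev's inequality shows that the last stage is reached with probability at least $3/4$. That stage then succeeds with probability at least $1/2$. The expected total is at most $7m^2\cdot8m/3\le19m^3$.

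For the lower bound, run the planner with every test answered negatively. Its run on $P_j$ agrees with this run until it samples a solution of $P_j$. Among the first $M$ calls, the expected number of outputs with $u\le m^{-3}$ is at most $M/m^3$, and each solves at most one problem. For $M=\lfloor m^4/2\rfloor$, some problem remains unsolved with probability at least $1/2$. ∎

## 8 Conclusion

For finite acyclic libraries of independently seeded samplers and plans built from a bounded number of draws, one ordering rule comes within a factor $O(\log^{a-1}N)$ of the sampling time $N$ of the best fixed schedule. It needs no knowledge of the constraints, failure rates or running times. On every nondegenerate library, this factor is optimal among blind orders, while first-in-first-out sampling can lose a factor of order $N^{a-1}$.

### 8.1 Future Work

We have not determined the optimal exponent of $k$, for which our bounds leave the range from $a-1$ to $3a$. The constants in the analysis are large, and we have not evaluated the algorithm experimentally. It also remains open to obtain comparable guarantees that charge for discrete search, or that cover the optimistic algorithms of Garrett et al. (2018, 2020). Theorem 5 shows that a polylogarithmic comparison with adaptive strategies will require restricting those strategies or the problems.
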